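\documentclass[twocolumn]{article}
\usepackage[top=2cm,bottom=2cm,left=1.7cm,right=1.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rinf}{\mathbb{R}_\infty}
\newcommand{\q}{\mathfrak{q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\op}[1]{\mathbf{#1}}
\newcommand{\MG}{\mathbb{M}_{\mathcal{G}}}

\title{Cholesky factorisation of matrices of shift operators,\\ one time step at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Adlercreutz and Pates. It concerns vertex-by-edge matrices on a finite graph, with a weighted shift of arbitrary delay and eventually constant weights at each incidence. Up to a permutation, the Gram matrices of all such matrices have Cholesky factors that are polynomial in the shifts, with delay-free diagonal, exactly when the graph has no cycles. If there are no cycles, relabelling time reduces the problem to the factorisation of real matrices, and every permutation works. If there is a cycle, one determinant gives the obstruction. The second argument also closes a gap in the original proof.
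\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is about the reason why certain matrices of shift operators have Cholesky factors of finite description. Adlercreutz and Pates \cite{AP26} introduced these factors to solve linear quadratic regulator problems on transportation networks. The network is encoded by a matrix $\op{M}$, with a row for each storage facility and a column for each link, and the optimal inputs are found from equations involving $\op{M}^*\op{M}$. Their main theorem states that, among connected graphs, the trees are exactly those for which $\op{M}^*\op{M}$ can always be factorised in a form suited to back substitution.

The proof in \cite{AP26}, which is the only earlier one we know of, works with noncommuting operators throughout. Existence is obtained by induction over leaf edges, using operator square roots, pseudoinverses and Schur complements. Non-existence is approached through an explicit formula for the inverse of an operator matrix attached to a cycle.

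Our contribution is a proof in which both directions reduce to elementary facts about finite matrices of numbers. To see the idea behind existence, let $\q^*$ be the unit delay, and consider a path with two edges and
\[
\op{M}=\begin{bmatrix}-\op{1}&\op{0}\\ \q^*&-\op{1}\\ \op{0}&\q^*\end{bmatrix}.
\]
Pairing the sample $u_1[t-1]$ with $u_2[t]$ gives
\[
\|\op{M}u\|^2=2u_2[0]^2+\sum_{t\geq1}
\begin{bmatrix}u_1[t-1]\\u_2[t]\end{bmatrix}^{\!\top}\!
\begin{bmatrix}2&-1\\-1&2\end{bmatrix}\!
\begin{bmatrix}u_1[t-1]\\u_2[t]\end{bmatrix}.
\]
No sample appears in two terms. We may therefore factorise the two real matrices in this expression separately. Reassembling the results gives $\op{M}^*\op{M}=\op{L}\op{L}^*$, with
\[
\op{L}=\begin{bmatrix}\sqrt{2}\,\op{1}&\op{0}\\[2pt]
-\tfrac{1}{\sqrt2}\q^*&\sqrt2\,(\op{1}-\q^*\q)+\sqrt{\tfrac32}\,\q^*\q\end{bmatrix}.
\]
The same decoupling occurs on every graph without cycles. For the converse, we replace $\q^*$ by a complex number $z$ of modulus one. A factorisation of the required form makes every leading principal minor independent of $z$, whereas a cycle with non-zero net delay makes one of them vary.

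The ingredients have precedents. Giving each node its own clock is known as retiming in circuit design \cite{LS91}, and as switching in the theory of gain graphs \cite{Z89}. The closest uses in control are by Heyden, Pates and Rantzer \cite{HPR21}, who decouple the cost of a transportation problem on a path using time-shifted sums, and by Hansson and L\"ofberg \cite{HL26}, who use a height function on a directed tree to solve the associated Riccati equation. Those results concern the optimal controller rather than the operator factorisation. The substitution of $z$ for $\q^*$ is the classical symbol map \cite{C67}, and the dependence of graph determinants on the gains around cycles is familiar from \cite{F93,K11}. We prove the few facts that we use.

The theorem and its proof are in Section~\ref{sec:chol}. Section~\ref{sec:sparse} checks that our construction retains the sparsity property of \cite{AP26} when leaf edges are eliminated first. Section~\ref{sec:compare} compares the two proofs, and describes the gap in the original converse.

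\section*{Notation}

\subsection*{Basic notation}

We write $\ell_{2+}$ for the real square-summable sequences $(y[0],y[1],\ldots)$, and call $y[s]$ the $s$-th sample of $y$. Matrices of operators on $\ell_{2+}$ are set in bold, $\op{1}$ is the identity on $\ell_{2+}$, and $^*$ denotes the adjoint. Graphs are finite and undirected, and each edge has two distinct ends.

Let $X$ be a real matrix with columns $x_1,\ldots,x_m$. Apply the Gram--Schmidt process to obtain $g_1,\ldots,g_m$, putting $g_k=0$ if $x_k$ lies in the span of the earlier columns. Then $x_j=\sum_{k\leq j}(x_j^\top g_k)g_k$, so the matrix with entries $L_{jk}=x_j^\top g_k$ is lower triangular and satisfies $LL^\top=X^\top X$. We call it the \emph{Cholesky factor} of $X^\top X$. No assumption on the rank of $X$ is needed.

\subsection*{Shift operators}

The shift $\q$ and its adjoint act by
\[
\q y=(y[1],y[2],\ldots),\qquad \q^*y=(0,y[0],y[1],\ldots),
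\]
so that $\q\q^*=\op{1}$. As in \cite{AP26}, $\R[\q,\q^*]$ is the set of finite real linear combinations of the monomials $(\q^*)^i\q^j$ with $i,j\geq0$, and $\Rinf$ is the subset that uses only monomials with $i=j$.

Identify each operator with its infinite matrix, indexed from $0$. The matrix of $(\q^*)^i\q^j$ has ones in the positions
\begin{equation}\label{eq:ray}
(i,j),\ (i+1,j+1),\ (i+2,j+2),\ \ldots
\end{equation}
and zeros elsewhere. Call an operator a \emph{weighted shift of delay} $d\in\Z$ if its matrix vanishes outside the diagonal of positions $(s+d,s)$, and is eventually constant along that diagonal. By \eqref{eq:ray}, these operators are the finite linear combinations of the monomials with $i-j=d$. In particular they lie in $\R[\q,\q^*]$, and those of delay $0$ form $\Rinf$.

It is also clear from \eqref{eq:ray} that the monomials are linearly independent. For complex $z$ with $|z|=1$, we can therefore define the \emph{symbol} $\mathfrak{y}(z)$ of $\mathfrak{y}\in\R[\q,\q^*]$ by replacing each $(\q^*)^i\q^j$ with $z^{i-j}$. This respects sums and adjoints. It also respects products, because monomials are multiplied by cancelling factors $\q\q^*$, and $z^{-1}z=1$. The symbol of an element of $\Rinf$ does not depend on $z$. Symbols of matrices are taken entrywise.

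\section{Results}\label{sec:results}

We first prove the factorisation theorem, and then discuss the sparsity of the factor and the relation to the original argument.

\subsection{The factorisation theorem}\label{sec:chol}

The matrices in question are those of \cite[Definition~1]{AP26}.

\begin{definition}\label{def:M}
For a graph $\G$ with vertices $v_1,\ldots,v_n$ and edges $e_1,\ldots,e_m$, the set $\MG$ consists of the $n\times m$ matrices of operators $\op{M}$ with the following entries. If $v_i\notin e_j$, then $\op{M}_{ij}=\op{0}$. If $v_i\in e_j$, then $\op{M}_{ij}$ equals $\alpha\q^k$ or $(\q^*)^k\alpha$, for some $\alpha\in\Rinf$ and some integer $k\geq0$.
\end{definition}

As in the examples of \cite{AP26}, both $\alpha$ and $k$ may change from entry to entry. Each entry is thus a weighted shift, of delay $-k$ or $k$. The following is \cite[Theorem~1]{AP26}, together with a new final assertion.

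\begin{theorem}\label{thm:main}
For a graph $\G$, statements (i) and (ii) are equivalent.
\begin{enumerate}
\item[(i)] $\G$ has no cycles. (For connected $\G$, this says that $\G$ is a tree.)
\item[(ii)] Each $\op{M}\in\MG$ admits a factorisation
\begin{equation}\label{eq:fact}
\op{L}\op{L}^*=(\op{M}\op{P})^*\op{M}\op{P},
\end{equation}
in which $\op{P}$ is a permutation matrix, and $\op{L}$ is lower triangular with all entries in $\R[\q,\q^*]$ and diagonal entries in $\Rinf$.
\end{enumerate}
Moreover, when (i) holds, $\op{P}$ can be prescribed arbitrarily.
\end{theorem}

\begin{remark}
In \cite{AP26}, (i) is phrased as $\G$ being a tree, and its negation is taken to be the presence of a cycle. The two phrasings agree for connected graphs. In general the one above is needed, since a pair of disjoint edges satisfies (ii).
\end{remark}

\begin{proof}
(i)$\implies$(ii): Permuting the columns of $\op{M}$ only renumbers the edges. It is therefore enough to factorise $\op{M}^*\op{M}$, with the edges numbered in any given way.

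For $v_i\in e_j$, let $d_{ij}$ be the delay of $\op{M}_{ij}$ (take $0$ if the entry is zero). Choose integers $a_i$ and $b_j$ such that
\begin{equation}\label{eq:clock}
b_j-a_i=d_{ij}\quad\text{whenever }v_i\in e_j.
\end{equation}
To do so, put $a_i=0$ at one vertex of each component and work outwards. There are no cycles, so every edge and vertex is reached only once.

Assign the time $s+b_j$ to the $s$-th sample of the $j$-th input of $\op{M}$, and the time $s+a_i$ to the $s$-th sample of its $i$-th output. By \eqref{eq:clock}, $\op{M}$ only links samples that have the same time. Grouping the samples by time therefore makes it block diagonal:
\[
\op{M}=\bigoplus_{t\in\Z}M_t.
\]
Here $M_t$ is a real matrix, with a row for each $i$ with $a_i\leq t$ and a column for each $j$ with $b_j\leq t$. Its $ij$-th entry is the entry of $\op{M}_{ij}$ in position $(t-a_i,t-b_j)$. The blocks are empty for all sufficiently negative $t$, and equal to one another for all sufficiently large $t$.

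Let $L_t$ be the Cholesky factor of $M_t^\top M_t$, so that $L_t$ is also eventually constant. Using the same grouping of the input samples, define
\begin{equation}\label{eq:L}
\op{L}=\bigoplus_{t\in\Z}L_t.
\end{equation}
Then $\op{L}\op{L}^*=\op{M}^*\op{M}$, since this holds in every block. The operator $\op{L}_{jk}$ has the entry $(L_t)_{jk}$ in position $(t-b_j,t-b_k)$ for each $t\geq\max(b_j,b_k)$, and zeros elsewhere. It is therefore zero for $j<k$, and is always a weighted shift of delay $b_k-b_j$. Hence it lies in $\R[\q,\q^*]$, and in $\Rinf$ when $j=k$.

\medskip
$\neg$(i)$\implies\neg$(ii): Suppose that $\G$ has a cycle. Orient the edges arbitrarily, and define $\op{M}\in\MG$ by
\begin{equation}\label{eq:witness}
\op{M}_{ij}=\begin{cases}
(\q^*)^{2^j}&\text{if $v_i$ is the head of $e_j$,}\\
-\op{1}&\text{if $v_i$ is the tail of $e_j$,}\\
\op{0}&\text{otherwise.}
\end{cases}
\end{equation}
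Assume that $\op{P}$ and $\op{L}$ are as in (ii). List the edges in the order of the columns of $\op{M}\op{P}$, and let $k$ be the least number such that the first $k$ edges contain a cycle. These edges form a forest with one edge added, so they contain exactly one cycle $C$.

Let $A(z)$ be the symbol of the first $k$ columns of $\op{M}\op{P}$. As $\op{L}$ is lower triangular, the symbols of the leading $k\times k$ blocks in \eqref{eq:fact} give
\begin{equation}\label{eq:det}
\det\bigl(A(z)^*A(z)\bigr)=\prod_{p=1}^k|\op{L}_{pp}(z)|^2 .
\end{equation}
The right-hand side does not depend on $z$, because $\op{L}_{pp}\in\Rinf$. So the kernel of $A(z)$ is non-zero either for all $z$ on the unit circle, or for none.

Now solve $A(z)x=0$, which has one unknown for each of the $k$ edges and one equation for each vertex. The edges outside $C$ form trees, each meeting $C$ in at most one vertex. The equation at a leaf involves a single unknown, so working inwards from the leaves shows that $x$ vanishes outside $C$.

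Next, walk once around $C$. If an edge $e_j$ contributes the term $w$ to the equation at the vertex where we enter it, then by \eqref{eq:witness} it contributes $-z^{\pm2^j}w$ at the vertex where we leave it. The sign in the exponent is $+$ when we walk from tail to head. The equation at the latter vertex says that the next edge contributes $z^{\pm2^j}w$ there. A non-zero solution therefore exists if and only if
\[
z^\delta=1,\qquad\text{where }\delta=\sum_{e_j\in C}\pm2^j.
\]
The largest term of this sum outweighs all the others together, so $\delta\neq0$. The kernel is thus non-zero at $z=1$ and zero at $z=e^{\mathrm{i}\pi/\delta}$, which is a contradiction.
\end{proof}

\subsection{Sparsity of the factor}\label{sec:sparse}

The permutation plays no role in existence, but it does affect sparsity. The applications in \cite{AP26} rely on the factor having no fill-in when leaf edges are eliminated first. The factor \eqref{eq:L} has this property too, by the classical argument for perfect elimination orderings \cite{R70} applied to each block. This is not needed for Theorem~\ref{thm:main}.

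\begin{theorem}\label{thm:sparse}
Let $\G$ have no cycles, and number its edges so that each has an end lying on no later edge. Then for every $\op{M}\in\MG$, the factor \eqref{eq:L} satisfies
\[
[\op{M}^*\op{M}]_{jk}=\op{0}\implies\op{L}_{jk}=\op{0}.
\]
\end{theorem}

\begin{remark}
Such a numbering is obtained by repeatedly removing an edge at a leaf.
\end{remark}

\begin{proof}
Fix $t$, and write $N=M_t^\top M_t$ and $L=L_t$. It suffices to show that $N_{jk}=0$ implies $L_{jk}=0$. For $j=k$ this follows from $N_{kk}=\sum_iL_{ki}^2$, so let $j>k$ and $N_{jk}=0$.

If $i<k$, then $N_{ji}$ and $N_{ki}$ cannot both be non-zero. For if they were, $e_j$ and $e_k$ would both meet $e_i$, necessarily at the same end $v_p$, and $(M_t)_{pj}$ and $(M_t)_{pk}$ would be non-zero. As $e_j$ and $e_k$ share no other vertex, this would give $N_{jk}=(M_t)_{pj}(M_t)_{pk}\neq0$.

By induction on $k$, it follows that $L_{ji}L_{ki}=0$ for all $i<k$. Hence $L_{jk}L_{kk}=N_{jk}=0$. If $L_{kk}=0$, then the Gram--Schmidt vector $g_k$ is zero, and so is the whole $k$-th column of $L$. In either case $L_{jk}=0$.
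\end{proof}

\subsection{Comparison with the original proof}\label{sec:compare}

For existence, \cite{AP26} shows that $\Rinf$ is closed under pseudoinverses and positive square roots, proves a range inclusion to cope with singular pivots, and verifies that each Schur complement again comes from a matrix on a smaller tree. The decomposition by time replaces all three steps, and singular pivots are dealt with by the rule $g_k=0$.

For the converse, the determinant \eqref{eq:det} replaces the cyclic symmetry argument, the explicit operator inverse and the evaluation of the last pivot. It also settles a case that the original argument leaves open. That argument places unit delays around one cycle and zeros on all other edges, and asserts that the zeros have no effect on whether a factorisation exists. They can have an effect. For a triangle with one pendant edge, the matrix used in \cite{AP26} becomes
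\[
\op{U}=\begin{bmatrix}
\op{0}&\q^*&\op{0}&-\op{1}\\
\op{0}&-\op{1}&\q^*&\op{0}\\
\op{0}&\op{0}&-\op{1}&\q^*\\
\op{0}&\op{0}&\op{0}&\op{0}
\end{bmatrix}
\]
after reordering its rows and columns. Reordering rows does not change the Gram matrix, and $\op{U}$ is upper triangular with diagonal entries in $\Rinf$. So $\op{L}=\op{U}^*$ meets every requirement in (ii), and this matrix is not a counterexample. The matrix \eqref{eq:witness} avoids the problem by using every edge, with delays chosen so that every cycle has non-zero net delay. These delays grow with the number of edges, as Definition~\ref{def:M} permits. We make no claim about the converse under a fixed bound on the delays.

\section{Conclusions}

We have reproved the factorisation theorem of Adlercreutz and Pates using finite-dimensional linear algebra. On a graph without cycles, the delays can be absorbed into the labelling of time, and the operator factor is an eventually constant sequence of ordinary Cholesky factors. On a graph with a cycle, the delays can be chosen so that the first cycle completed in any elimination order produces a non-constant minor, which rules out a factor with diagonal in $\Rinf$.

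\begin{thebibliography}{9}

\bibitem{AP26}
J.~Adlercreutz and R.~Pates.
Cholesky factorisation, and intrinsically sparse linear quadratic regulation.
arXiv:2602.03460, 2026.

\bibitem{LS91}
C.~E. Leiserson and J.~B. Saxe.
Retiming synchronous circuitry.
\emph{Algorithmica}, 6:5--35, 1991.

\bibitem{Z89}
T.~Zaslavsky.
Biased graphs. I. Bias, balance, and gains.
\emph{Journal of Combinatorial Theory, Series B}, 47:32--52, 1989.

\bibitem{HPR21}
M.~Heyden, R.~Pates, and A.~Rantzer.
A structured optimal controller with feed-forward for transportation.
arXiv:2106.04282, 2021.

\bibitem{HL26}
A.~Hansson and J.~L\"ofberg.
Sparse feedback implementation for sender--receiver transportation linear-quadratic control.
arXiv:2606.23250, 2026.

\bibitem{C67}
L.~A. Coburn.
The $C^*$-algebra generated by an isometry.
\emph{Bulletin of the American Mathematical Society}, 73:722--726, 1967.

\bibitem{F93}
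R.~Forman.
Determinants of Laplacians on graphs.
\emph{Topology}, 32:35--46, 1993.

\bibitem{K11}
R.~Kenyon.
Spanning forests and the vector bundle Laplacian.
\emph{Annals of Probability}, 39:1983--2017, 2011.

\bibitem{R70}
D.~J. Rose.
Triangulated graphs and the elimination process.
\emph{Journal of Mathematical Analysis and Applications}, 32:597--609, 1970.

\end{thebibliography}

\end{document}
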